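# Infinite-time dynamics of large finite networks of the modified theta model: asynchrony at weak and strong coupling for Lorentzian currents, and the Ott–Antonsen reduction under vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamma oscillations of inhibitory neurons are usually studied through the Vlasov equation, whose standard justification covers only a limited time. In this study, the modified theta model with $N$ neurons is considered, and time is sent to infinity before $N$. The total coupling $\mu$ is fixed and the initial state is arbitrary. First, we treat the noise-free network with Lorentzian tonic currents on an Erdős–Rényi graph whose mean degree grows faster than $\log N$. If $\mu$ is sufficiently small or sufficiently large, the time-averaged squared deviation of the mean conductance from its steady value tends to zero in probability. Thus a sustained macroscopic oscillation is possible only in a bounded range of $\mu$. Second, we treat every $\mu$ and every density of currents with a finite moment of order $1/2$. The network satisfies the Ott–Antonsen equation with a vanishing time-averaged error, provided that the phases receive Gaussian perturbations of size $\sigma_N\to0$ at integer times. For all-to-all coupling it suffices that $\log(1/\sigma_N)=o(N^{1/3})$. On a random graph, $\sigma_N$ must also dominate the fluctuations caused by the graph.

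## 1 Introduction

Networks of inhibitory neurons generate gamma oscillations, and simulations indicate that this depends on both connectivity and heterogeneity [1]. The modified theta model (MT model) [2,3] describes such networks with synaptic conductances and a reversal potential. Kotani, Akao and Chiba [4] studied its Vlasov equation by the generalized spectral theory. From the linearization at the steady state, and from computations with Lorentzian currents, they concluded that the gamma oscillation requires a connectivity that is neither too small nor too large.

This conclusion concerns the eventual behavior of a finite random network, and the linearized Vlasov equation does not decide it. Linear stability leaves room for oscillations of large amplitude. More seriously, the Vlasov equation relaxes by phase mixing over a continuum of frequencies, whereas a finite network has finitely many frequencies and its phases may realign.

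For the Kuramoto model, nonlinear stability in the continuum limit is well understood [5,6], and the obstruction caused by recurrence at finite $N$ is explained in [7]. Attraction to the Ott–Antonsen manifold is known for infinite populations with regular data [7,8,9]. Limits uniform in time have been obtained, for example, with noise of fixed strength [10] and along special invariant manifolds [11]. These results do not cover a finite heterogeneous spiking network started from an arbitrary state.

In this study, two results are proved for such networks, with the total coupling $\mu$ held fixed as $N\to\infty$.

- For Lorentzian currents and mean degree much larger than $\log N$, every solution of the noise-free network is asynchronous in time average, up to an error vanishing with $N$, when $\mu$ is small or large (Theorem 5.2).
- For general densities with a moment of order $1/2$, and for every $\mu$, the reduced equation holds in time average over infinite time under a suitable vanishing noise (Theorem 6.1).

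Both results come from one observation. A neuron moves by Möbius maps, and the Dirichlet norm is invariant under these maps. Consequently, after averaging over the current, the phases at distant times are almost orthogonal as functions of the initial phase, for every bounded input. The Dirichlet norm is dual to the weights in Dietert's energy method [6]. We also use a local form of the sum rule behind the theorem of Deift and Killip [12], and the logarithmic inequality of Brezis and Gallouet [13].

In Sec. 2, the network and its steady state are introduced. In Sec. 3, the Ott–Antonsen reduction is recalled and the almost orthogonality is proved. In Sec. 4, we estimate how much a spike train can depend on its initial phase. The noise-free network is treated in Sec. 5 and the network with vanishing noise in Sec. 6.

## 2 The modified theta model and its steady state

The MT model is
$$c_m\dot\theta_j=-g_L\cos\theta_j+c_1(1+\cos\theta_j)I_j+g_j\{c_2(1+\cos\theta_j)-\sin\theta_j\},$$
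with $c_m,g_L,c_1>0>c_2$. We measure time in units of $2c_m/g_L$ and conductance in units of $g_L/2$. We rename $2c_1I/g_L-1$ as $I$ and put $a=-c_2>0$. The network becomes
$$
\begin{aligned}
&\dot\theta_j=1-\cos\theta_j+(1+\cos\theta_j)(I_j-ag_j)-g_j\sin\theta_j,\\
&g_j=\mu\sum_{k=1}^NW_{jk}s_k,\qquad \dot s_j=-\frac{s_j}{\tau}+\sum_l\delta(t-t^j_l).
\end{aligned}\tag{2.1}
$$
Here $\tau>0$ and $W_{jk}\ge0$. The spike times $t_l^j$ are the times at which $\theta_j$ passes $\pi$. An initial state consists of arbitrary phases and arbitrary $s_j(0)\ge0$. The mean conductance is
$$g(t)=\frac\mu N\sum_js_j(t).$$

For the Erdős–Rényi graph with connection probability $p$, the matrix $pNW$ is the adjacency matrix, so that $\mu=g_{peak}\,pN$ as in [4]. For all-to-all coupling, $W$ is the matrix $J$ with all entries $1/N$.

Put $b(I)=1+\sqrt{|I|}$. We assume the following.

**(A1)** The currents $I_1,I_2,\dots$ are independent with density $G$, and $\int bG\,dI<\infty$.

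**(A2)** $\kappa_N:=\|W-J\|_{op}\big(N^{-1}\sum_{j\le N}b(I_j)^2\big)^{1/2}\to0$ in probability.

If $pN\ge\log N$, the adjacency matrix differs from its mean by $O(\sqrt{pN})$ in operator norm with probability tending to one [14, Theorem 5.2]. The directed case follows by passing to the associated bipartite graph. For Lorentzian currents, $N^{-1}\sum|I_j|=O(\log N)$ in probability. In this case $\kappa_N^2=O(\log N/(pN))$ in probability, and (A2) holds when $pN/\log N\to\infty$.

With $x=\tan(\theta/2)$, a neuron with input $g(t)$ obeys
$$\dot x=x^2+I-g(t)(x+a).\tag{2.2}$$
Since $\dot\theta=2$ at $\theta=\pi$, spike times in an open time interval depend continuously on the initial phase, the current, and the input in $L^1$.

**Lemma 2.1.** A neuron with nonnegative input fires at most $b(I)$ times in a unit interval. If $N^{-1}\sum b(I_j)\le2\int bG\,dI$, then after a transient every solution satisfies
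$$0\le g\le\bar g,\qquad \frac1N\sum_j(g_j-g)^2\le C\kappa_N^2,\tag{2.3}$$
where $\bar g$ and $C$ depend only on $\mu,\tau,G$.

**Proof.** Between two spikes, $x$ passes from $0$ to $+\infty$, and there $\dot x\le x^2+I$. This is impossible for $I\le0$, and takes time at least $\pi/(2\sqrt I)$ for $I>0$. Hence $s_j\le C_\tau b(I_j)$ after a transient, which gives (2.3). ∎

The steady conductance $g_0$ is defined by
$$g_0=\frac{\mu\tau}\pi\int_{I_0}^\infty\sqrt{I-I_0}\,G(I)\,dI,\qquad I_0=ag_0+\frac{g_0^2}4 .\tag{2.4}$$
The right hand side is continuous and nonincreasing in $g_0\ge0$, so there is exactly one solution. For $\operatorname{Im}\zeta>0$, we denote the Lorentzian density by
$$G_\zeta(I)=\frac{\operatorname{Im}\zeta}{\pi|I-\zeta|^2}.$$
If $G=G_{\zeta_0}$ with $\zeta_0=\eta+i\Delta$, then (2.4) reads
$$g_0=\frac{\mu\tau}\pi\operatorname{Im}m_0,\qquad m_0=\frac{g_0}2+i\sqrt{\zeta_0-I_0},\tag{2.5}$$
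with the principal square root.

## 3 Ott–Antonsen reduction

We consider the slightly more general equation
$$\dot x=x^2+\zeta-y_1(t)x-y_2(t),\qquad Y:=|y_1|+|y_2|,\tag{3.1}$$
with real $y_1,y_2\in L^2_{loc}$ and $\operatorname{Im}\zeta\ge0$. Eq. (2.2) is the case $(y_1,y_2)=(g,ag)$. The variable $z=(1+ix)/(1-ix)$ equals $e^{i\theta}$ for real $x$ and satisfies
$$\dot z=\frac i2\big[(\zeta-y_2)(1+z)^2-(1-z)^2\big]+\frac{y_1}2(1-z^2).\tag{3.2}$$
A direct computation gives
$$\frac d{dt}(1-|z|^2)=\operatorname{Im}\zeta\,|1+z|^2+c(t)(1-|z|^2)\tag{3.3}$$
with a real, locally integrable $c(t)$.

Thus the flow $M^\zeta_{t,s}$ from time $s$ to $t\ge s$ is a Möbius map of the closed unit disc into itself (cf. [15]). It is an automorphism for real $\zeta$. It is holomorphic in $\zeta$ on the upper half plane and continuous up to the real axis. Every bounded function $\Psi(\zeta)$ with these last two properties satisfies
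$$\int\Psi(I)G_\zeta(I)\,dI=\Psi(\zeta).\tag{3.4}$$

**Lemma 3.1.** Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and $T,B>0$. There is $\rho<1$ such that $|M^\zeta_{s+T,s}(z)|\le\rho$ for $|z|\le1$ whenever $\int_s^{s+T}Y^2\le B$. Such a map contracts hyperbolic distances by the factor $\rho$.

**Proof.** No solution stays at $z=-1$, so (3.3) gives $|z(s+T)|<1$. The admissible inputs form a weakly compact subset of $L^2$. Since (3.2) is affine in the input, $z(s+T)$ is continuous in the initial value and, weakly, in the input. This gives $\rho$. The last claim is the Schwarz–Pick lemma for $M/\rho$, combined with the fact that $z\mapsto\rho z$ contracts by $\rho$. ∎

Let $\Pi_z$ be the Poisson distribution on the circle, whose moments are $\int e^{ik\theta}d\Pi_z=z^k$ for $k\ge0$. An automorphism $M$ carries $\Pi_z$ to $\Pi_{M(z)}$. Given a bounded input $g\ge0$ and a point $|z_0|<1$, put $z(t,\zeta)=M^\zeta_{t,0}(z_0)$. Let $m(t,\zeta)$ be the corresponding complex solution of (2.2). The *Ott–Antonsen population driven by $g$* is
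$$P_t=\Pi_{z(t,I)}(d\theta)\,G(I)\,dI .$$
Its firing rate $A$, which is the flux at $\theta=\pi$, and the conductance $\hat g$ that it produces satisfy
$$A(t)=\frac1\pi\int\operatorname{Im}m(t,I)\,G(I)\,dI,\qquad \dot{\hat g}=-\frac{\hat g}\tau+\mu A.\tag{3.5}$$
The reduced equation of [3,4] is the condition $g=\hat g$.

For $G=G_{\zeta_0}$ we have, as in [16],
$$A(t)=\frac1\pi\operatorname{Im}m(t,\zeta_0).\tag{3.6}$$
Indeed, $\operatorname{Im}m(t,\cdot)$ is positive, harmonic and continuous up to the real axis. Lemma 3.1, applied to $m/\sqrt R$ in the time $\sqrt R\,t$, gives $m(t,iR)=O(\sqrt R)$ for $t>0$. Hence its Poisson representation has no linear term. In this case the reduced equation is a three-dimensional system for $(z(t,\zeta_0),g)$.

For holomorphic functions $F=\sum F_nz^n$ and $H=\sum H_nz^n$, define the Dirichlet product
$$\langle F,H\rangle=\sum_{n\ge1}nF_n\overline{H_n}=\frac1\pi\iint_{|z|<1}F'\,\overline{H'},\qquad \|F\|_D^2=\langle F,F\rangle .$$
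It is unchanged when $F$ and $H$ are composed with the same automorphism.

**Lemma 3.2.** Let $\varphi$ be holomorphic near the closed disc, let $w$ be bounded, and put $F_I=\int_0^Lw(t)\,\varphi\circ M^I_{t,0}\,dt$. Then
$$\int\|F_I\|_D^2\,G_i(I)\,dI=2\operatorname{Re}\iint_{0<s<t<L}w(t)\overline{w(s)}K(t,s)\,ds\,dt,$$
where $K(t,s)=\langle\varphi\circ M^i_{t,s},\varphi\rangle$ is computed at the complex current $\zeta=i$.

**Proof.** For real $I$, invariance under $M^I_{s,0}$ gives
$$\langle\varphi\circ M^I_{t,0},\varphi\circ M^I_{s,0}\rangle=\langle\varphi\circ M^I_{t,s},\varphi\rangle .$$
On the right hand side the current occurs only in the first argument. This expression is therefore holomorphic in the current, and it is bounded by $\sup|\varphi|\sum n|\varphi_n|$. Apply (3.4). ∎

For $\varphi=z^k$, $|K(t,s)|$ is at most $k^2$ times the diameter of the image of the disc under $M^i_{t,s}$. By Lemma 3.1, it decays exponentially in $t-s$ for bounded inputs.

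## 4 Dependence of spikes on the initial phase

Let $h$ be a real Lipschitz function on $[0,L]$. For the neuron (3.1) with real current $I$ and initial phase $\theta$, put
$$\Phi(\theta,I)=\sum_{0<t_l\le L}h(t_l),\qquad \Omega(I)=\sup_\theta\Phi(\theta,I)-\inf_\theta\Phi(\theta,I).$$
We need a bound for $\int\Omega\,dI$ that is linear in the size of the input.

In this section $\|\cdot\|$ is the norm of $L^2(0,L)$, and $Y=0$ for $t<0$. We suppose that $Y,|h|,|\dot h|\le B$. The constants $c,C$ are absolute. The terms $O(\cdot)$ and $o(L)$, as $L\to\infty$, may depend on $B$ and on the other fixed parameters.

**Lemma 4.1.** Let $\Lambda(I)=\max\{|(M^I_{t,0})'(z)|:0\le t\le L,\ |z|\le1\}$. Then
$$\int_1^4\log\Lambda\,dI\le C\|Y\|^2+O(\sqrt L).$$

**Proof.** Let $\zeta$ lie in the upper half disc with diameter $[1/2,5]$, and put $\nu=\sqrt\zeta$. Solve (3.1) with $x(s)=i\nu$, and put $u=(x-i\nu)/(x+i\nu)$. Then
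$$\dot u=2i\nu u-\frac{y_1}2(1-u^2)-\frac{y_2}{2i\nu}(1-u)^2,\qquad u(s)=0.\tag{4.1}$$
Since $\operatorname{Im}x>0$ and $\operatorname{Re}\nu\ge c$, we have $|u|\le C$. Since $\operatorname{Im}\nu\ge c\operatorname{Im}\zeta$, Duhamel's formula gives
$$\|u\|_{L^2(s,t)}\le \frac{C}{\operatorname{Im}\zeta}\,\|Y\|_{L^2(s,t)}.$$
The polynomial $\chi(\zeta)=(\zeta-\frac12)(5-\zeta)$ has modulus $\frac92\operatorname{Im}\zeta$ on the semicircle. Moving the path of integration there, we see that $\int_{1/2}^5\chi u\,dI$ and $\int_{1/2}^5\chi u\nu^{-1}dI$ have $L^2(s,t)$ norms at most $C\|Y\|_{L^2(s,t)}$.

For real $I$, the nonnegative function $\Gamma=-\log(1-|u|^2)$ satisfies
$$\dot\Gamma=-y_1\operatorname{Re}u+y_2\operatorname{Im}(u/\nu)$$
by (4.1). Integrating against $\chi$ gives
$$\int_1^4\Gamma(t)\,dI\le C\int_s^tY^2 .$$
The flow from $s$ to $t$ moves the point $i\nu$ by a hyperbolic distance at most $\Gamma(t)+\log4$.

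Now cut $[0,L]$ into pieces of length $\sqrt L$. Apply this bound to the complete pieces before a given time, and use the triangle inequality. The incomplete piece contributes $O(\sqrt L)$. This proves the lemma, because for an automorphism $\log\max|M'|$ is the hyperbolic distance from $0$ to $M(0)$. ∎

Call a time $t$ *quiet* if $\int_{t-1}^tY^2\le1$. Let $n(s,t)$ be the number of quiet integers in $[s+1,t-1]$. By Lemma 3.1, the image of the disc under $M^i_{t,s}$ has diameter at most $C\rho^{n(s,t)}$, with an absolute $\rho<1$.

**Lemma 4.2.** Let $K$ be the kernel of Lemma 3.2 for $\varphi_r(z)=\log(1+rz)$, $0<r<1$. For quiet $t>s$, uniformly in $r$,
$$|K|\le C\rho^{n(s,t)}\Big(1+\log_+\frac1{t-s}\Big),\qquad |\partial_tK|\le C\rho^{n(s,t)}\Big(1+Y(t)+\frac1{t-s}\Big).$$

**Proof.** The Taylor series of $\varphi_r$ gives $\langle F,\varphi_r\rangle=F(0)-F(-r)$. Hence
$$K=\varphi_r(z_1)-\varphi_r(z_2),\qquad z_1=M^i_{t,s}(0),\quad z_2=M^i_{t,s}(-r).$$

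First let $t-s\le\delta_0$, a small absolute constant. Then $\int_s^t(1+Y)\le2\sqrt{t-s}$, so $|z_1|\le1/2$. By (3.2), $|\dot z+2i|\le C(1+Y)|1+z|$. Gronwall's inequality gives
$$|1+z_2-(1-r)+2i(t-s)|\le C\sqrt{t-s}\,(1-r+t-s).$$
Thus $2|1+rz_2|\ge|1+z_2|\ge c(t-s)$, and both estimates follow.

If $t-s>\delta_0$, Lemma 3.1 places $z_1,z_2$ in a fixed smaller disc. On that disc, $\varphi_r(z)$ and $\varphi_r'(z)\dot z$ are Lipschitz in $z$, with constants $C$ and $C(1+Y(t))$. Finally, $|z_1-z_2|\le C\rho^{n(s,t)}$. ∎

For integers $1\le n\le L-1$, put $U_n=\max_{[n-1,n+1]}|h|$ and $U^2=\sum U_n^2$.

**Proposition 4.3.** The estimate
$$\int_{1\le|I|\le4}\Omega\,dI\le CQ\|Y\|+o(L)$$
holds in each of the following cases.

(i) $0<\delta\le1$ and $Q^2=\big(\delta^{1/3}\|\dot h\|+U\log(3/\delta)\big)\big(\|\dot h\|+U\big)$.

(ii) $Y\le\beta$ everywhere, $0<\beta\le1/2$, and $Q^2=\beta\|h\|^2+\beta^{-1}\|\dot h\|^2$.

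**Proof.** We begin with (i). Note that $U\le Q=O(\sqrt L)$.

*Step 1: large inputs.* Let $h_n$ be $h$ multiplied by the hat function $(1-|t-n|)_+$. Replacing $h$ by $\sum_{1\le n\le L-1}h_n$ changes $\Phi$ by $O(1)$. Put $Y_n^2=\int_{n-2}^{n+1}Y^2$, and call $n$ *good* if $Y_n\le1$.

Since $|\dot\theta|\le C(1+Y)$, there are at most $C(1+Y_n)$ spikes in $[n-1,n+1]$. The indices that are not good therefore contribute at most $C\sum U_nY_n\le CU\|Y\|$ to $|\Phi|$. It remains to treat $\tilde h=\sum_{n\text{ good}}h_n$, which is supported on quiet times.

*Step 2: negative currents.* Let $I\le-1$. Between two spikes, $x$ crosses $[-1/2,1/2]$ upward. On this interval,
$$\dot x\le Y-\tfrac34\le Y^2/3.\tag{4.2}$$
There are therefore at most $1+\|Y\|^2/3$ spikes. By the Cauchy–Schwarz inequality, the good indices contribute at most $CU(1+\|Y\|)$, as required.

*Step 3: positive currents.* Let $S(\theta)=2\operatorname{Im}\log(1+e^{i\theta})$ be the sawtooth function. It jumps by $-2\pi$ at each spike, so
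$$2\pi\sum_l\tilde h(t_l)=\int_0^L\big(\tilde h\,\dot\theta+\dot{\tilde h}\,S(\theta)\big)dt+O(1),$$
where
$$\dot\theta=1+I-y_2+\operatorname{Re}\big[(I-1-y_2+iy_1)e^{i\theta}\big].$$
For small $\varepsilon$, the phase spends time $O(\varepsilon L)$ within distance $\varepsilon$ of $\pi$. Hence replacing $S$ by $2\operatorname{Im}\varphi_r$, with $r=1-1/L$, costs $o(L)$. Up to this error and a term independent of the initial phase $\theta$, the integral equals $\operatorname{Re}F_I(e^{i\theta})$, where
$$F_I=\int_0^L\Big[(I-1-y_2+iy_1)\,\tilde h\,M^I_{t,0}-2i\,\dot{\tilde h}\;\varphi_r\circ M^I_{t,0}\Big]dt.\tag{4.3}$$
We claim that
$$\int_1^4\|F_I\|_D^2\,dI\le CQ^2.\tag{4.4}$$

List the good indices as $n_1<n_2<\cdots$. If $s<t$ lie in the supports of $h_{n_l}$ and $h_{n_k}$ respectively, then $n(s,t)\ge|k-l|-3$.

For the first term of (4.3), apply Lemma 3.2 with $\varphi=z$, separately to $w=\tilde h$ and to $w=(iy_1-y_2)\tilde h$. The result is at most $C\sum_{k,l}\rho^{|k-l|}U_{n_k}U_{n_l}\le CU^2$.

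For the second term, fix $s$ in the support of $h_{n_l}$. Use the Cauchy–Schwarz inequality on $s<t<s+\delta$, and integrate by parts on $t>s+\delta$. Lemma 4.2 gives
$$\Big|\int_s^L\dot h_{n_k}(t)K(t,s)\,dt\Big|\le C\rho^{|k-l|}\big(\delta^{1/3}\|\dot h_{n_k}\|+U_{n_k}\log(3/\delta)\big).$$
Multiply by $|\dot h_{n_l}(s)|$, integrate, and sum over $k,l$. Since $\sum\|\dot h_n\|^2\le C(\|\dot h\|^2+U^2)$, Lemma 3.2 yields (4.4).

*Step 4: the supremum over initial phases.* Splitting a Taylor series at degree $d$ gives
$$\sup|F-F(0)|\le\|F\|_D(1+\log d)^{1/2}+d^{-1/2}\sup|F'| .$$
Here $\sup|F_I'|=O(L^2\Lambda)$, and we take $d=\lceil L^4\Lambda^2\rceil$. By (4.4), Lemma 4.1 and the Cauchy–Schwarz inequality,
$$\int_1^4\sup|F_I-F_I(0)|\,dI\le CQ\big(\|Y\|^2+O(\sqrt L)\big)^{1/2}+O(1).$$
This proves (i).

In case (ii), (4.2) shows that a neuron with $I\le-1$ fires at most once. For positive currents we use Step 3 with $\tilde h=h$. All times are quiet, so both kernels are bounded by a fixed integrable function of $t-s$. For $1\le I\le1+\beta$, both $|I-1|$ and $|iy_1-y_2|$ are at most $\beta$. Lemma 3.2 gives
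$$\int_1^{1+\beta}\|F_I\|_D^2\,dI\le C(\beta^2\|h\|^2+\|\dot h\|^2).$$
Cover $[1,4]$ by at most $C/\beta$ intervals $[\lambda^2,\lambda^2(1+\beta)]$ with $1\le\lambda\le2$. On each of them, define $F_I$ using the variables $x/\lambda$ and $\lambda t$. This preserves $Y\le\beta$, and changes $\Lambda$ and the norms by bounded factors. Summation gives (4.4), and Step 4 applies. ∎

We return to (2.2) with a bounded input $g$. Put
$$y=g-g_0,\qquad a_0=a+g_0/2,\qquad J_\omega=\{I:\omega^2\le|I-I_0|\le4\omega^2\}.$$

**Corollary 4.4.** For each $\omega>0$,
$$\int_{J_\omega}\Omega\,dI\le Cq(\omega)(\omega+a_0)\|h\|_{H^1}\|y\|+o(L),\qquad q(\omega)=\omega^{1/6}+\omega .$$
If $\omega\ge4$ and $(\omega+a_0)\sup|y|\le\omega^{3/2}$, one may take $q(\omega)=\omega^{3/4}$.

**Proof.** In the variables $(x-g_0/2)/\omega$ and $\omega t$, Eq. (2.2) becomes (3.1) with current $(I-I_0)/\omega^2$ and $Y=(\omega+a_0)|y|/\omega^2$. The new norms of $Y,h,\dot h$ are
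$$\omega^{-3/2}(\omega+a_0)\|y\|,\qquad \omega^{1/2}\|h\|,\qquad \omega^{-1/2}\|\dot h\|.$$
On an interval of length two, $\max h^2\le\frac12\int h^2+2\int|h\dot h|$. Hence $U^2\le C(1+\omega)\|h\|_{H^1}^2$.

Proposition 4.3 bounds the integral by $C\omega^{1/2}Q(\omega+a_0)\|y\|+o(L)$. Case (i) with $\delta=\min(1,\omega)$ gives $Q\le C(\omega^{-1/3}+\omega^{1/2})\|h\|_{H^1}$. Case (ii) with $\beta=\omega^{-1/2}$ gives $Q\le C\omega^{1/4}\|h\|_{H^1}$. ∎

## 5 Stability analysis (no noise)

In this section $G=G_{\zeta_0}$, where $\zeta_0=\eta+i\Delta$ with any $\eta\in\mathbf R$ and $\Delta>0$.

The state of a finite network at a late time has no regularity in $I$. We must therefore allow arbitrary measures in the Vlasov equation. A *Vlasov solution* consists of a probability measure $P$ on $S^1\times\mathbf R$ with $I$-marginal $G$, and a bounded function $g\ge0$, such that
$$g(t)=g(0)e^{-t/\tau}+\mu\int\sum_{0<t_l\le t}e^{-(t-t_l)/\tau}\,dP(\theta,I).\tag{5.1}$$
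Here the $t_l$ are the spike times of (2.2) with initial phase $\theta$. A forward time shift of a Vlasov solution is again a Vlasov solution.

**Proposition 5.1.** There are $0<\mu_-<\mu_+<\infty$, depending only on $a,\tau,\eta,\Delta$, such that for $0<\mu<\mu_-$ or $\mu>\mu_+$ every Vlasov solution satisfies
$$\lim_{L\to\infty}\frac1L\int_0^L|g-g_0|^2dt=0 .$$

**Proof.** The constants $c,C$ below depend only on $a,\tau,\eta,\Delta$. The terms $O(1)$ and $o(L)$ may also depend on $\mu$ and on the solution.

We compare the solution with the Ott–Antonsen population driven by $g$, started from $m(0,\cdot)\equiv m_0$ and $\hat g(0)=g_0$. Whenever time is shifted, this population is started anew. Put
$$m=m(t,\zeta_0),\qquad \gamma=g-\hat g,\qquad \hat y=\hat g-g_0,\qquad y=\hat y+\gamma .$$
By (2.5) and (3.6),
$$\dot{\hat y}=-\hat y/\tau+R,\qquad R:=\frac\mu\pi\operatorname{Im}(m-m_0).\tag{5.2}$$

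Take $h(t)=\int_t^Le^{-(s-t)/\tau}\gamma(s)\,ds$. Then $-\dot h+h/\tau=\gamma$ and $\|h\|_{H^1}\le C\|\gamma\|$. Also, $h$ and $\dot h$ are bounded independently of $L$. The two populations have the same input and the same currents, and differ only in their initial phases. Integration by parts therefore gives
$$\|\gamma\|^2=\gamma(0)h(0)+\int_0^Lh\,\Big(d\gamma+\frac\gamma\tau\,dt\Big)\le O(1)+\mu\int\Omega\,G\,dI.$$

We sum Corollary 4.4 over $\omega\in2^{\mathbf Z}$. By Lemma 2.1, $\Omega(I)=O(b(I)L)$. Thus all but finitely many sets $J_\omega$ contribute an arbitrarily small multiple of $L$, and the errors add up to $o(L)$. We obtain
$$\|\gamma\|^2\le C\Sigma\,\|\gamma\|\,\|y\|+o(L),\qquad \Sigma=\mu\sum_\omega q(\omega)(\omega+a_0)\sup_{J_\omega}G.\tag{5.3}$$
Currents at which a neuron can fire at most once contribute $O(1)$, and may be omitted from the suprema. It now suffices to show that $\|y\|\le C\|\gamma\|$ and that $\Sigma$ is small.

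*Small $\mu$.* Here $g_0\le C\mu$ and $\sup_{J_\omega}G\le C(1+\omega)^{-4}$, so $\Sigma\le C\mu$. By Lemma 2.1, $|y|\le C\mu$ after a time shift.

Apply (4.1) to $x=m-g_0/2$, with $\nu=\sqrt{\zeta_0-I_0}$ and $(y_1,y_2)=(y,a_0y)$. Both $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ are bounded below. Hence $\|u\|\le C\|y\|$ and $\sup|u|\le C\mu\le1/2$. Since $m-m_0=2i\nu u/(1-u)$, Eq. (5.2) gives $\|\hat y\|\le C\mu\|y\|$. Therefore $\|y\|\le2\|\gamma\|$ for small $\mu$.

*Large $\mu$.* By (2.4), $g_0\to\infty$ as $\mu\to\infty$. The number $m_0+a$ is the root with smaller real part of
$$X^2-(g_0+2a)X+\zeta_0+a^2=0.$$
Hence $g_0(m_0+a)\to\zeta_0+a^2$, and (2.5) gives $cg_0^2\le\mu\le Cg_0^2$. We proceed in four steps.

(a) *The conductance stays large.* Suppose that $t\ge1$ and $g(t)\le e^{-1/\tau}g_0$. Since $e^{t/\tau}g$ is nondecreasing, $g\le g_0$ on $[t-1,t]$. On this interval a neuron with $I\ge4g_0^2$ satisfies $\dot x\ge(x^2+I)/2$, so it fires at least $c\sqrt I$ times. Thus
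$$g(t)\ge c\mu\int_{4g_0^2}^\infty\sqrt I\,G\,dI\ge cg_0.$$
After a time shift we therefore have $g\ge c_0g_0$ for all $t\ge0$, with a constant $0<c_0\le1$.

If $I\le I_*:=c_0^2g_0^2/4$, then $\dot x<0$ at $x=c_0g_0/2$. Such a neuron fires at most once.

(b) *The comparison population is stable.* The variable $X=m+a$ solves $\dot X=X^2-(g+2a)X+\zeta_0+a^2$. For large $\mu$, the disc $|X|\le2|\zeta_0+a^2|/(c_0g_0)$ is forward invariant and contains $m_0+a$. The difference $Z=m-m_0$ satisfies
$$\dot Z=-(g-m-m_0)Z-(m_0+a)y .$$
Taking imaginary parts and using (2.5), we get
$$|\dot R+gR+g_0y/\tau|\le Cg_0^2|Z|.$$
Put $E=\hat y^2+\tau R^2/g_0+g_0^2|Z|^2$. The terms $\hat yR$ cancel in $\dot E$, and $\operatorname{Re}(m+m_0)<0$. Hence
$$\tfrac12\dot E\le-\hat y^2/\tau-c_0\tau R^2-c_0g_0^3|Z|^2-R\gamma+Cg_0|Z|\,(|R|+|y|).$$
The last term is at most $\frac12c_0g_0^3|Z|^2+Cg_0^{-1}(R^2+y^2)$. For large $\mu$ it follows that $\dot E\le-cE+C\gamma^2$. Since $E(0)=0$,
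$$\|y\|\le C\|\gamma\|,\qquad \limsup_{t\to\infty}|y|\le C\limsup_{t\to\infty}|\gamma|.\tag{5.4}$$

(c) *The deviation is bounded independently of $\mu$.* Two neurons with the same current and input cannot overtake each other. Their numbers of spikes in any interval differ by at most one. So do their sums in (5.1), because
$$\sum_{0<t_l\le t}e^{-(t-t_l)/\tau}=\int_0^1\#\{l:\max(0,t+\tau\log v)<t_l\le t\}\,dv .$$
For $I\le I_*$ these sums tend to zero, by (a). Dominated convergence gives
$$\limsup_{t\to\infty}|\gamma|\le\mu\int_{I_*}^\infty G\,dI\le C.$$
By (5.4), after another time shift we have $|y|\le C$ for all $t\ge0$. Step (b) applies again to the shifted solution.

(d) *The factor $\Sigma$ is small.* On $J_\omega\cap\{I>I_*\}$ we have $G\le C(\omega+g_0)^{-4}$. By (c), the choice $q(\omega)=\omega^{3/4}$ is allowed for $\omega\ge g_0^{3/4}$. Therefore
$$\Sigma\le Cg_0^2\Big(\sum_{\omega<g_0^{3/4}}\frac{\omega^{1/6}+\omega}{g_0^3}+\sum_{\omega\ge g_0^{3/4}}\frac{\omega^{3/4}}{(\omega+g_0)^3}\Big)\le Cg_0^{-1/4}.$$
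Together with (5.3) and (5.4), this proves the proposition. ∎

**Theorem 5.2.** Assume (A1) and (A2) with Lorentzian $G$, and fix $\mu\in(0,\mu_-)\cup(\mu_+,\infty)$. Then the network (2.1) satisfies
$$\sup_{\text{initial states}}\ \limsup_{T\to\infty}\frac1T\int_0^T|g(t)-g_0|^2dt\ \longrightarrow\ 0$$
in probability as $N\to\infty$. In particular, this holds on Erdős–Rényi graphs with $pN/\log N\to\infty$.

The initial state may be chosen with knowledge of the currents and the graph. The theorem thus excludes every sustained macroscopic oscillation of the conductance, whether stable, unstable or chaotic.

**Proof.** By passing to subsequences, we may fix a realization for which $\kappa_N\to0$, the empirical distribution of the currents converges to $G$, and $N^{-1}\sum b(I_j)\to\int bG\,dI$. Fix $\varepsilon>0$. We claim that there are $N_0,L_0$ such that, for $N\ge N_0$, every solution obeying (2.3) on $t\ge0$ satisfies
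$$\int_0^L|g-g_0|^2dt\le\varepsilon L\quad\text{for some integer }1\le L\le L_0.\tag{5.5}$$
Applying (5.5) on successive intervals after the transient then proves the theorem.

Suppose that the claim is false. Then there are solutions $g^N$, with $N\to\infty$, that violate the inequality for all integers $L\le L_N$, where $L_N\to\infty$. The functions $e^{t/\tau}g^N$ are nondecreasing and locally bounded. Along a subsequence, $g^N$ converges pointwise to some $g$, and the initial empirical measures converge to some $P$.

By (2.3), on a fixed interval all but $o(N)$ of the inputs $g_j$ are within $o(1)$ of $g$ in $L^1$. For $h\in C_c(0,\infty)$, the sum $\sum h(t_l)$ is continuous in the initial phase, the current and the input. It is bounded by a multiple of $b(I)$, which is uniformly integrable under the empirical measures. We may therefore pass to the limit in the equation for $g^N$, and the right continuous version of $g$ satisfies (5.1). But $\int_0^L|g-g_0|^2\ge\varepsilon L$ for every integer $L$, contrary to Proposition 5.1. ∎

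## 6 The reduced equation (vanishing noise)

Now let $\mu\ge0$ be arbitrary, and let $G$ be any density satisfying (A1). At each integer time $n\ge1$, we replace $\theta_j$ by $\theta_j+\sigma_N\xi_{j,n}$. The $\xi_{j,n}$ are standard Gaussian variables, independent of each other, of the currents and of the graph. These jumps are not counted as spikes. Lemma 2.1 applies between them, so (2.3) remains valid.

Let $P^N_t=N^{-1}\sum_j\delta_{(\theta_j(t),I_j)}$, taken before the jump when $t$ is an integer. Let $P_t$ and $\hat g$ belong to the Ott–Antonsen population driven by the network's own conductance $g$, with $z_0=0$ and $\hat g(0)=g(0)$. We write $d_{BL}$ for the bounded Lipschitz distance.

**Theorem 6.1.** Assume (A1). Put $\ell_N=\log(1/\sigma_N)$ and suppose that
$$\sigma_N\to0,\qquad \frac{\ell_N^3}N\to0,\qquad \frac{\kappa_N^2\ell_N}{\sigma_N^2}\to0\ \text{ in probability}.$$
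For each $\varepsilon>0$, the following holds with probability tending to one over the currents and the graph. For every initial state, almost surely in the noise,
$$\limsup_{T\to\infty}\frac1T\int_0^T\Big(d_{BL}(P^N_t,P_t)+|g(t)-\hat g(t)|\Big)dt\le\varepsilon .$$

For all-to-all coupling $\kappa_N=0$, so $\sigma_N=\exp(-N^{1/4})$ is allowed. For Lorentzian currents on an Erdős–Rényi graph with $pN\ge(\log N)^2$, one may take $\sigma_N=(pN)^{-1/8}$.

The statement is false with $\sigma_N=0$, already for $\mu=0$, if $G$ charges negative currents. Neurons with $I<0$ can then remain at their unstable rest points, while $P_t$ concentrates at the stable ones.

**Proof.** We drop the index $N$ from $\sigma,\ell,\kappa$, and work after the transient of Lemma 2.1. Fix $\varepsilon>0$, an integer $k\ge1$, and a real $f\in C_c(\mathbf R)$ with $|f|\le1$. Constants may depend on these and on the model, but not on $N$ or the input.

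Consider a window of length $L=\lceil C_0\ell\rceil$, with $C_0$ chosen below. It starts just before an integer time $n_0$, which we take as the origin for the maps $M$. For a deterministic input $0\le g\le\bar g$, define
$$Z_0=z,\qquad Z_{n+1}=M^I_{n+1,n}(e^{i\sigma\xi_n}Z_n).$$
For $w\in\{\pm1,\pm i\}^L$, put
$$F_I(z)=\sum_{n=1}^Lw_nZ_n^k,\qquad X(\theta,I,\xi)=\frac{f(I)}L\operatorname{Re}F_I(e^{i\theta}),$$
$$\bar X=\frac1L\operatorname{Re}\sum_{n=1}^Lw_n\int M^I_{n,0}(0)^kfG\,dI .$$

*Step 1: loss of the initial phase.* We show that, for large $C_0$ and small $\sigma$,
$$\int\max_\theta\mathbf EX(\theta,I,\xi)\,G(I)\,dI\le\bar X+\varepsilon\tag{6.1}$$
for all inputs and all $w$.

The proof of Lemma 3.2 applies to sums, and also with the inserted rotations, which do not depend on $I$. With Lemma 3.1 it gives
$$\int\|F_I\|_D^2\,G_i\,dI\le CL$$
for each realization of the noise.

Averaging over $\xi_0$ multiplies the $d$-th Taylor coefficient of $F_I|_{\xi_0=0}$ by $e^{-d^2\sigma^2/2}$. Moreover, $\sum_{d\ge1}e^{-d^2\sigma^2}/d\le C\ell$. By the Cauchy–Schwarz inequality, the function
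$$V(I)=L^{-1}\max_{|z|\le1}|\mathbf EF_I(z)-\mathbf EF_I(0)|$$
satisfies $\int V^2G_i\,dI\le C\ell/L\le C/C_0$. Since $V\le2$ and $G\,dI$ is absolutely continuous with respect to $G_i\,dI$, we get $\int VG\,dI\le\varepsilon/2$ for large $C_0$.

It remains to treat the initial value $z=0$. The Lorentzian densities span a dense subspace of $L^1$, because a bounded function with zero Poisson integral vanishes. Approximate $fG$ within $\varepsilon/8$ by a finite combination of densities $G_\zeta$, and use (3.4). At each of these points $\zeta$, Lemma 3.1 gives
$$\mathbf E|Z_n-M^\zeta_{n,0}(z')|\le C(\rho^n+\sigma)\qquad(|z|,|z'|\le1).$$
Indeed, after the first step both points lie in a fixed smaller disc. A rotation adds at most $C\sigma|\xi_n|$ to their hyperbolic distance, and the flow then contracts it by $\rho$. This proves (6.1).

The same argument without noise shows that replacing $M^I_{n,0}(0)$ by $z(n_0+n,I)$ changes $\bar X$ by at most $\varepsilon$.

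*Step 2: all inputs at once.* Eq. (2.2) is linearized by $x=-\phi/\psi$, where
$$\dot\psi=\phi+\tfrac g2\psi,\qquad \dot\phi=-(I-ag)\psi-\tfrac g2\phi .$$
The fundamental matrix over unit time has determinant one and is entire in $I$. It is bounded on compact sets, uniformly in the input. On $\operatorname{supp}f$ it is thus determined within $C\delta$ by $O(\log(1/\delta))$ bounded, suitably normalized Taylor coefficients, each given within $\delta$.

The maps $M^I_{n+1,n}$ have a common Lipschitz constant there, so errors grow by at most $e^{CL}$ over the window. Take $\delta=e^{-C'L}$ with $C'$ large. We obtain a family of at most $e^{CL^3}$ inputs with the following property. Every input can be replaced by a member of the family, changing $X$ and $\bar X$ by at most $\varepsilon/2$, uniformly in $\theta,I,\xi,w$.

Since $|X|\le1$ and $L^3=o(N)$, we can combine Hoeffding's inequality with a union bound over this family and over $w$. By (6.1), with probability at least $1-e^{-cN}$ the currents satisfy
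$$\frac1N\sum_j\max_\theta\mathbf EX(\theta,I_j,\xi)\le\bar X+2\varepsilon$$
for all members of the family and all $w$. This event does not depend on the window. Fix such currents.

Given any phases $\theta_j$ at the start of the window, apply Hoeffding's inequality again, now to the noise. There is a set $\mathcal B\subset\mathbf R^{NL}$ of Gaussian measure at most $e^{-cN}$ outside which
$$\frac1N\sum_jX(\theta_j,I_j,\xi_j)\le\bar X+4\varepsilon\quad\text{for all inputs and all }w.\tag{6.2}$$
In particular, (6.2) applies to the random input generated by the network.

*Step 3: the graph.* Condition on the history before the window. For $I_j\in\operatorname{supp}f$, let $e_{j,n}$ be the change of phase at time $n$ caused by using $g_j$ instead of $g$ during $(n-1,n)$ alone. For the other neurons put $e_{j,n}=0$, and put $e_{j,0}=0$. Gronwall's inequality and (2.3) give $\sum_je_{j,n}^2\le CN\kappa^2$.

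Put $\tilde\xi_{j,n}=\xi_{j,n}+e_{j,n}/\sigma$. For $I_j\in\operatorname{supp}f$, the true phase just before time $n$ differs by $e_{j,n}$ from the phase produced by the common input $g$ and the noise $\tilde\xi$.

Each $e_{j,n}$ is determined by the earlier noise, and the map $\xi\mapsto\tilde\xi$ is triangular and invertible. By the chain rule, the relative entropy $\mathcal H$ of the law of $\tilde\xi$ with respect to the Gaussian measure satisfies
$$\mathcal H=\frac1{2\sigma^2}\mathbf E\sum_{j}\sum_{n<L}e_{j,n}^2\le \frac{CNL\kappa^2}{\sigma^2}=o(N).$$
The entropy inequality now gives
$$\mathbf P(\tilde\xi\in\mathcal B)\le\frac{\mathcal H+\log2}{cN}\to0.$$
Apply (6.2) to $\tilde\xi$ and maximize over $w$. With conditional probability tending to one, uniformly in the history,
$$\frac1L\sum_{n=1}^L\Big|\int fe^{ik\theta}\,d(P^N_{n_0+n}-P_{n_0+n})\Big|\le10\varepsilon .$$
For $k=0$, the same bound follows from the law of large numbers. The $I$-marginals are tight, so finitely many pairs $(f,k)$ control $d_{BL}$ to any prescribed accuracy. Hence, for each $\varepsilon'>0$ we can choose $C_0$ such that, for large $N$,
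$$\mathbf E\Big[\frac1L\sum_{n=1}^Ld_{BL}(P^N_{n_0+n},P_{n_0+n})\ \Big|\ \text{history}\Big]\le\varepsilon'.\tag{6.3}$$

*Step 4: the conductance.* The spikes in $(n,n+1]$ contribute a function of time to $g$, and the flux $A$ on this interval contributes a function to $\hat g$. Let $r_n$ be the distance between these two functions in $L^1(n,\infty)$, plus $\int_n^{n+1}d_{BL}(P^N_t,P_t)\,dt$. By Lemma 2.1, the $r_n$ are uniformly bounded.

We claim that $r_n$ is small, uniformly in $n\ge1$ and the input, when
$$d_{BL}(P^N_n,P_n),\qquad \frac\sigma N\sum_j|\xi_{j,n}|,\qquad \kappa,\qquad \Big|\frac1N\sum_jb(I_j)-\int bG\,dI\Big|$$
are small. Take a sequence along which these four quantities tend to zero. Along a subsequence, the two initial measures have a common limit $P$, and the inputs converge in $L^1$ as in the proof of Theorem 5.2. The transported measures then have a common limit at each time.

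The contribution of one neuron to the conductance has $L^1$ norm at most $Cb(I)$. It is continuous in the initial phase, current and input, unless the phase equals $\pi$ at an endpoint of the interval. The claim follows if this exceptional set is $P$-null.

To see this, write $G\le\lambda G_i+(G-\lambda G_i)_+$, where the last term has small mass for large $\lambda$. By (3.4),
$$\int\Pi_{z(t,I)}G_i(I)\,dI=\Pi_{z(t,i)},$$
and $|z(t,i)|\le\rho$ for $t\ge1$. Thus the phase marginals of $P_t$ are uniformly absolutely continuous, and their limits have no atom at $\pi$. The claim is proved.

By the claim and (6.3), the conditional mean of the average of $r_n$ over a window can be made arbitrarily small, uniformly in the history. The strong law for bounded martingale differences gives the same bound for $\limsup T^{-1}\sum_{n\le T}r_n$, almost surely. The integral in the theorem is at most $\sum_{n\le T}r_n$ plus a constant coming from the transient. ∎

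**Remark.** For Lorentzian $G$, the pair $(z(t,\zeta_0),\hat g(t))$ remains in a compact subset of $\{|z|<1\}\times\mathbf R$. It solves the three-dimensional system of [3,4] with an error $O(|g-\hat g|)$. Gronwall's inequality then gives the following consequence of Theorem 6.1. For each fixed $T_1$, and for all but a vanishing fraction of the times $t\in[0,\infty)$, the observed pair $(N^{-1}\sum e^{i\theta_j},g)$ is close in $L^1(t,t+T_1)$ to an orbit of that system.

## 7 Discussion

For Lorentzian currents, Theorem 5.2 establishes the "only when" part of the picture proposed in [4] for the finite random network itself. The proof also reflects the difference between the two asynchronous states observed there. At weak coupling the feedback is simply small. At strong coupling only a fraction of order $1/\mu$ of the neurons keeps firing, and their feedback remains of order one. These neurons fire much faster than the synapse decays, so their phases have little influence on the conductance.

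Theorem 6.1 applies at every coupling, including the range in which the gamma oscillation is observed. It requires no analyticity or smoothness of $G$. The noise can be so small because the initial phases are forgotten, in time average, after a time of order $\log(1/\sigma)$. Diffusion alone would need a time of order $\sigma^{-2}$.

Several questions are not settled here.

- The thresholds $\mu_\pm$ are not identified with the two Hopf points computed in [4].
- Theorem 6.1 does not say which invariant set of the reduced equation the network selects. In particular, it does not show that the network leaves an unstable steady state for the gamma cycle.
- Graphs of bounded mean degree are not covered.
- We do not know whether the conclusion of Theorem 6.1 holds without noise for almost every initial state.
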